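# A SHORT PROOF OF ASYMPTOTIC NORMALITY OF THE LOCAL LINEAR CONDITIONAL MODE FOR FUNCTIONAL DEPENDENT DATA, UNDER CORRECTED ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

Bouanani, Rahmani, Laksaci and Rachdi stated a central limit theorem for the local linear estimator of a conditional mode with α-mixing functional data. As printed, the statement is false. We give a short proof of its conclusion, with the same estimator, rate and variance, under standard regularity and four added conditions. These concern the bandwidth, pairs of observations, the balance of the design and the bias. Examples show that none of the four can be deleted. The only result on mixing that the proof needs is the covariance inequality for bounded variables.

**Key words :** Functional data; local linear estimation; conditional mode; strong mixing; central limit theorem.

**2010 Mathematics Subject Classification :** 62G05, 62G20, 60F05.

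## 1. Introduction and Motivations

When the law of a response given a curve is skewed or has several peaks, its mode is a natural predictor. For functional time series, the kernel estimator of this mode was studied by Ezzahrioui and Ould-Saïd [6]. Barrientos-Marin *et al.* [2] introduced a local linear fit on semi-metric spaces. Its asymptotic normality was obtained by Zhou and Lin [15] for regression and by Xiong *et al.* [14] for conditional densities of dependent data. Matsuoka and Torrent [9] give recent consistency results. The corresponding statement for the mode is Theorem 1 of Bouanani *et al.* [3], which is the subject of this note.

That theorem cannot be proved under its printed hypotheses, because it fails even for independent real data (Section 4.2). We prove its conclusion after making the regularity assumptions explicit and adding four conditions, (A1)-(A4) below. Each of them corresponds to a step that is taken for granted in [3].

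The argument of [3] follows Parzen [11] in expanding the derivative of the estimated density at the mode. It therefore needs consistency of the estimated mode and uniform consistency of the estimated second derivative, the latter being referred to another paper. It also needs several covariance computations and Liebscher's theorem for mixing arrays [8], whose conditions involve two auxiliary sequences and are checked for mixing exponents $a>3$. We replace these steps by two elementary ones.

* A telescoping sum compares the characteristic function of a kernel sum with that of independent summands. The error is the same covariance series that bounds the variance. No blocks or auxiliary sequences appear, and $a>3$ is not required.
* Integrating pointwise variance bounds against $du/(1+u^2)$ gives an expansion of the estimated density on the whole search interval. Consistency, the rate and the limit law all follow from this expansion. No covering argument or exponential inequality is used, and the second derivative is never estimated.

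The first device is essentially known. The reduction to covariances of exponentials is that of Bardet *et al.* [1], the telescoping goes back to Rio [13], and the resulting bound is an analogue of Newman's inequality [10]. El Machkouri [5] gives another block-free treatment of kernel estimators. Viewing a kernel mode as the maximizer of an approximate random parabola is due to Eddy [4], and our final comparison with the vertex is standard in M-estimation (see Pollard [12]). The weighted integral takes the place of the tightness arguments usual in that approach.

Section 2 defines the estimator. Section 3 states the theorem and derives it from three lemmas. The appendix proves the lemmas and gives the counterexamples.

## 2. Local Linear Estimator Construction

Let $(X_i,Y_i)_{i\ge1}$ be strictly stationary in $\mathfrak F\times\mathbb R$, where $(\mathfrak F,d)$ is a semi-metric space, and let $f^z$ be the density of $Y_1$ given $X_1=z$. Fix $x\in\mathfrak F$ and a compact interval $S$ on which $f^x$ has a unique maximizer $\theta=\theta(x)$.

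As in [3], two known locating functions give $\beta_i=\beta(X_i,x)$ and $\delta_i=\delta(x,X_i)$, where $|\delta_i|=d(x,X_i)$ and $\delta_i$ is a measurable function of $\beta_i$. Given a kernel $K$, a distribution function $H$ and bandwidths $h_K$ and $h=h_H$, put
$$K_i=K(\delta_i/h_K),\qquad b_i=\beta_i/h_K,\qquad H_i^{(j)}(y)=H^{(j)}\big((y-Y_i)/h\big),$$
$$\phi_x(r)=\mathbb P(|\delta_1|\le r),\qquad \phi=\phi_x(h_K).$$

The estimator $\widehat f^x(y)$ is the intercept in the least squares fit of $h^{-1}H_i'(y)$ on $(1,\beta_i)$ with weights $K_i$. Write
$$s_l=\frac1{n\phi}\sum_{i=1}^nK_ib_i^l,\qquad g_l(y)=\frac1{nh\phi}\sum_{i=1}^nK_ib_i^lH_i'(y).$$
The normal equations give, with the convention that $\widehat c_0=\widehat c_1=0$ if the denominator vanishes,
$$\widehat f^x=\widehat c_0g_0+\widehat c_1g_1,\qquad (\widehat c_0,\widehat c_1)=\frac{(s_2,-s_1)}{s_0s_2-s_1^2}.\tag{1}$$
The mode estimator $\widehat\theta$ is any measurable maximizer of $\widehat f^x$ on $S$.

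## 3. Main Result

### 3.1 *Assumptions and notations*

Throughout, $n$ is large, $C$ denotes constants independent of $n$, and
$$\sigma=(nh^3\phi)^{-1/2},\qquad \mu_l=\mathbb Es_l,\qquad \lambda_l(z,y)=\partial_y^lf^z(y),$$
$$\Lambda_l(s)=\mathbb E[\lambda_l(X_1,y)-\lambda_l(x,y)\mid\beta_1=s].$$
The hypotheses of [3] are the following.

**(H1)** $\phi_x(r)>0$ for $r>0$. As $r\to0$, $\phi_x(r)\to0$ and $\mathbb P(-r\le\delta_1\le tr)/\phi_x(r)\to\Psi_x(t)$ for $t\in[-1,1]$.

**(H2)** $\Lambda_0''(0)$ and $\Lambda_2''(0)$ exist.

**(H3)** $\sup_{i\ne j}\mathbb P(|\delta_i|\le h_K,|\delta_j|\le h_K)\le\psi=O(\phi^{1+\epsilon})$ for some $0<\epsilon\le\frac{a+1}{a-1}$.

**(H4)** The strong mixing coefficients satisfy $\alpha(k)\le Ck^{-a}$, with $a>1$.

**(H5)** $C^{-1}n^{1-a}\le\phi\le Cn^{1/(1-a)}$ and $\sigma^2\log n\to0$.

**(H6)** $C^{-1}|\delta_i|\le|\beta_i|\le C|\delta_i|$.

**(H7)** $K$ is nonnegative, differentiable and zero outside $(-1,1)$. The functions $H'$ and $H''$ are bounded and Lipschitz.

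We also make the regularity of the model explicit.

**(H0)**
* (i) $h_K\to0$, $h\to0$, $K'\in L^1$ and $H''\in L^2$.
* (ii) For $l=0,1,2$, the function $\lambda_l$ is bounded on $\mathcal N_x\times\mathbb R$, where $\mathcal N_x$ is a neighborhood of $x$, and is continuous at each point of $\{x\}\times S$.
* (iii) $\theta$ is interior to $S$ and $\kappa:=-f^{x(2)}(\theta)>0$.
* (iv) The local design is nondegenerate: $\liminf(\mu_0\mu_2-\mu_1^2)>0$.

By (H1), Fubini's theorem and dominated convergence,
$$\phi^{-1}\mathbb EK_1^j\to M_j:=K^j(1)-\int_{-1}^1(K^j)'(t)\Psi_x(t)\,dt,\qquad j=1,2.$$
(We have fixed the endpoints in (H1) so that this formula of [3] has the correct sign.)

Let $(c_0,c_1)$ be given by (1) with $\mu_l$ in place of $s_l$, and define
$$w_i=K_i(c_0+c_1b_i),\qquad g=c_0g_0+c_1g_1=\frac1{nh\phi}\sum_{i=1}^nw_iH_i',\qquad m=\mathbb Eg.$$
By construction, (H6) and (H0)(iv),
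$$|w_i|\le CK_i,\qquad \mathbb Ew_1=\phi,\qquad \mathbb E[w_1\beta_1]=0.\tag{2}$$
Let $\theta_n$ maximize $m$ on $S$, and put
$$V_n=\frac{\mathbb Ew_1^2}{\phi}\,f^x(\theta)\int(H'')^2,\qquad V_{HK}=\frac{M_2}{M_1^2}\,f^x(\theta)\int(H'')^2 .$$
By (2) and the Cauchy-Schwarz inequality, $\phi\le\mathbb Ew_1^2\le C\phi$. Hence $V_n$ stays away from $0$ and $\infty$. Finally, let
$$q_n=\sup_{i\ne j}\ \sup_{y,y'\in S}\mathbb E\big[K_iK_j|H_i''(y)H_j''(y')|\big].$$
The four added conditions are these.

**(A1)** $nh^5\phi\to\infty$, that is, $\sigma/h\to0$.

**(A2)** $q_n^{1-1/a}=o(h\phi)$ and $h^3\psi^{1-1/a}=o(\phi)$.

**(A3)** $\mu_1\to0$.

**(A4)** $m'(\theta)=o(\sigma)$.

### 3.2 *Comments on the assumptions*

The estimated second derivative, whose consistency is asserted in Lemma 4 of [3], has variance of order $(nh^5\phi)^{-1}$. Condition (A1) asks only that this tend to zero, without a logarithmic margin.

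Condition (A2) replaces the bound $O(h^2\phi^2)$ on pair moments that [3] uses when applying [8]. It holds in the usual setting. Suppose that $H''\in L^1$ and that the conditional densities of $(Y_i,Y_j)$ given $(X_i,X_j)$ are uniformly bounded near $(x,x)$. Then $q_n\le Ch^2\psi$, and both parts of (A2) follow from $h^{a-2}\phi^{\epsilon(a-1)-1}\to0$. Since (H5) forces $a>2$, this is automatic for $\epsilon\ge1/(a-1)$.

Condition (A3) is a balance condition of the kind used in [2]. It serves only to identify the constant $M_2/M_1^2$.

Condition (A4) says that the bias is negligible, which Lemma 2 of [3] asserts without an undersmoothing assumption. Lemma 2 below shows that it follows from $nh^3\phi\,(h^4+h_K^4)\to0$ under the usual second-order conditions:

**(B)** $\int tH'(t)dt=0$ and $\int t^2H'(t)dt<\infty$; $\lambda_2(z,\cdot)$ is Lipschitz uniformly in $z\in\mathcal N_x$; and, at $y=\theta$, $\Lambda_1(s)=cs+O(s^2)$ for some constant $c$.

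Section 4.2 shows that none of (A1)-(A4) can simply be deleted. We do not claim that (H0) and (A1)-(A3) are the weakest possible repairs.

***Theorem* 1** — *Assume (H0)-(H7), (A1) and (A2). Then*
$$\left(\frac{nh_H^3\phi_x(h_K)\,\kappa^2}{V_n}\right)^{1/2}(\widehat\theta-\theta_n)\xrightarrow{D}\mathcal N(0,1).\tag{3}$$
*If (A3) also holds, then the conclusion stated in [3],*
$$\left(\frac{nh_H^3\phi_x(h_K)\,\big(f^{x(2)}(\theta)\big)^2}{V_{HK}}\right)^{1/2}(\widehat\theta-\theta)\xrightarrow{D}\mathcal N(0,1),\tag{4}$$
*is true if and only if (A4) holds.*

The proof uses neither (H2) nor (H5).

### 3.3 *Proof of Theorem 1*

Put $J_n=\sigma^{-1}(g-m)'(\theta_n)$. The following lemmas are proved in the appendix, under the assumptions made for (3).

*Lemma* 2 — For $l=0,1,2$, $m^{(l)}\to f^{x(l)}$ uniformly on $S$. Moreover $\theta_n\to\theta$, $m'(\theta_n)=0$ and $\theta_n-\theta=m'(\theta)/(\kappa+o(1))$. Under (B), $m'(\theta)=O(h^2+h_K^2)$.

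*Lemma* 3 — $J_n/\sqrt{V_n}\xrightarrow{D}\mathcal N(0,1)$.

*Lemma* 4 — There are random variables $\eta_n=o_P(1)$ such that, for all $y\in S$,
$$\big|\widehat f^x(y)-\widehat f^x(\theta_n)-[m(y)-m(\theta_n)]-\sigma J_n(y-\theta_n)\big|\le\eta_n\big(\sigma^2+(y-\theta_n)^2\big).\tag{5}$$

Take $y=\widehat\theta$ in (5). Since $S$ is bounded, $\sigma\to0$ and $J_n=O_P(1)$, we get $m(\widehat\theta)\ge m(\theta_n)-o_P(1)$. By Lemma 2, $f^x(\widehat\theta)\ge f^x(\theta)-o_P(1)$. As $\theta$ is the unique maximizer of a continuous function on a compact set, $\widehat\theta\to\theta$ in probability.

Now let $Q(u)=\sigma^{-2}[\widehat f^x(\theta_n+\sigma u)-\widehat f^x(\theta_n)]$, and consider the two points
$$\widehat u=(\widehat\theta-\theta_n)/\sigma,\qquad u^*=J_n/\kappa .$$
At both, $\theta_n+\sigma u$ tends to $\theta$ in probability, and so lies in $S$ with probability tending to one. By (5), Lemma 2 and Taylor's formula for $m$, both satisfy
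$$Q(u)=J_nu-\tfrac\kappa2u^2+o_P(1)(1+u^2).$$
The inequality $Q(\widehat u)\ge Q(u^*)$ therefore gives
$$\tfrac\kappa2(\widehat u-u^*)^2\le o_P(1)\big(1+\widehat u^2+u^{*2}\big)\le o_P(1)\big(1+(\widehat u-u^*)^2\big),$$
where we used $u^*=O_P(1)$. Hence
$$(\widehat\theta-\theta_n)/\sigma=J_n/\kappa+o_P(1),\tag{6}$$
and Lemma 3 yields (3).

Under (A3), $c_0\to1/M_1$ and $c_1\to0$, so $V_n\to V_{HK}$. Then (4) holds exactly when the deterministic shift $(\theta_n-\theta)/\sigma$ tends to zero. By Lemma 2, this is (A4). □

## 4. Appendix

### 4.1 *Proofs of the lemmas*

We use Ibragimov's inequality [7]. If $U$ and $W$ are bounded real variables, determined by the observations up to time $j$ and from time $k>j$ on respectively, then
$$|\mathrm{cov}(U,W)|\le4\|U\|_\infty\|W\|_\infty\,\alpha(k-j).$$
For complex variables, with $\mathrm{cov}(U,W)=\mathbb E[UW]-\mathbb EU\,\mathbb EW$, it follows with $16$ in place of $4$. Dependence enters the proof only through the next claim.

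*Claim* : Let $Z_j=z(X_j,Y_j)$ be real, with $|Z_j|\le C$ and $\mathbb E|Z_jZ_k|\le q$ for all $j\ne k$. Then, for all real $t$,
$$\mathrm{var}\sum_{j=1}^nZ_j\le n\mathbb EZ_1^2+Cnq^{1-1/a},\tag{7}$$
$$\Big|\mathbb Ee^{\mathrm it(Z_1+\dots+Z_n)}-\big(\mathbb Ee^{\mathrm itZ_1}\big)^n\Big|\le Ct^2nq^{1-1/a}.\tag{8}$$

PROOF OF THE CLAIM : By mixing, $(\mathbb E|Z_1|)^2=\lim_k\mathbb E|Z_1Z_k|\le q$. So if $U,W$ are as above, with $|U|\le|Z_j|$ and $|W|\le|Z_k|$, then
$$|\mathrm{cov}(U,W)|\le C\min\{q,(k-j)^{-a}\}.$$
The sum of these bounds over $j<k$ is at most $C\int_0^\infty\min(q,s^{-a})\,ds\le Cq^{1-1/a}$. This proves (7).

Put $P_k=e^{\mathrm it(Z_1+\dots+Z_k)}$, $P_0=1$, $\xi_k=e^{\mathrm itZ_k}-1$ and $\chi=\mathbb Ee^{\mathrm itZ_1}$. Since $P_{k-1}=1+\sum_{j<k}P_{j-1}\xi_j$,
$$\mathbb EP_k-\chi\,\mathbb EP_{k-1}=\mathrm{cov}(P_{k-1},\xi_k)=\sum_{j<k}\mathrm{cov}(P_{j-1}\xi_j,\xi_k).$$
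As $|P_{j-1}\xi_j|=|\xi_j|\le|tZ_j|$, the last sum has modulus at most $Ct^2q^{1-1/a}$. Multiplying by $\chi^{n-k}$ and summing over $k$ gives (8). □

PROOF OF LEMMA 2 : Conditioning on $X_1$ and differentiating under the integral gives
$$m^{(l)}(y)=\phi^{-1}\mathbb E\Big[w_1\int H'(t)\lambda_l(X_1,y-ht)\,dt\Big].\tag{9}$$
If $k$ is integrable and $y_n\to y$ in $S$, then (H0)(ii) and dominated convergence, applied along any sequence $z_n\to x$, show that
$$\sup_{d(x,z)\le h_K}\int|k(t)|\,|\lambda_l(z,y_n-ht)-\lambda_l(x,y)|\,dt\to0.\tag{10}$$
Taking $k=H'$ and using (2), we get $m^{(l)}(y_n)\to f^{x(l)}(y)$. This is uniform convergence on the compact set $S$. It follows that $\theta_n\to\theta$. Thus $\theta_n$ is eventually interior, and
$$0=m'(\theta_n)=m'(\theta)-(\kappa+o(1))(\theta_n-\theta).$$

Under (B), the inner integral in (9), for $l=1$ and $y=\theta$, equals $\lambda_1(X_1,\theta)+O(h^2)$. Since $\lambda_1(x,\theta)=0$ and $w_1$ is a function of $\beta_1$, (2) gives
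$$m'(\theta)=\phi^{-1}\mathbb E[w_1\Lambda_1(\beta_1)]+O(h^2)=O(h_K^2+h^2).\qquad\Box$$

PROOF OF LEMMA 3 : Let $Z_j=w_jH_j''(\theta_n)$. These variables are uniformly bounded, and they are centered because $m'(\theta_n)=0$. Also $J_n=(nh\phi)^{-1/2}\sum_jZ_j$. By (10) with $k=(H'')^2$,
$$\mathbb EZ_1^2=h\,\mathbb E\Big[w_1^2\int H''(s)^2f^{X_1}(\theta_n-hs)\,ds\Big]=h\phi V_n(1+o(1)).$$
Fix $t$ and put $\tau=t(nh\phi V_n)^{-1/2}$, which tends to $0$. Then
$$\mathbb Ee^{\mathrm i\tau Z_1}=1-\tfrac12\tau^2\,\mathbb EZ_1^2\,(1+O(\tau))=1-\frac{t^2+o(1)}{2n},$$
whose $n$th power tends to $e^{-t^2/2}$. By (8), this power differs from $\mathbb Ee^{\mathrm itJ_n/\sqrt{V_n}}$ by at most $Ct^2q_n^{1-1/a}/(h\phi)$, which tends to $0$ by (A2). □

PROOF OF LEMMA 4 : Write $y_u=\theta_n+\sigma u$ and $I_n=\{u:y_u\in S\}$. Let $R(y)$ be the expression inside the absolute value in (5). Since $R(\theta_n)=0$ and $1+v^2\le1+u^2$ for $v$ between $0$ and $u$,
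$$|R(y_u)|=\sigma\Big|\int_0^uR'(y_v)\,dv\Big|\le\sigma^2(1+u^2)\,\eta_n,\qquad \eta_n:=\int_{I_n}\frac{|R'(y_v)|}{\sigma}\,\frac{dv}{1+v^2}.$$
This is (5), so it remains to show that $\eta_n=o_P(1)$. By (1),
$$\frac{R'(y_v)}\sigma=D_n(v)+\sum_{l=0}^1\frac{\widehat c_l-c_l}\sigma\,g_l'(y_v),\qquad D_n(v)=\frac{(g-m)'(y_v)}\sigma-J_n.\tag{11}$$

For the first term, apply (7) to $Z_j=w_j[H_j''(y_v)-H_j''(\theta_n)]$. As the conditional densities are bounded,
$$\mathbb ED_n(v)^2\le C\int\big[H''(t+\sigma v/h)-H''(t)\big]^2dt+C\frac{q_n^{1-1/a}}{h\phi}.$$
The right side is bounded uniformly in $v$ and $n$. For each $v$ it tends to $0$, by (A1), (A2) and the continuity of translation in $L^2$. Dominated convergence gives $\mathbb E\int_{I_n}|D_n(v)|(1+v^2)^{-1}dv\to0$.

For the second term, (7) with $Z_j=K_jb_j^l$ and (A2) give
$$\sigma^{-2}\,\mathrm{var}\,s_l\le Ch^3\big(1+\psi^{1-1/a}/\phi\big)\to0,\qquad l=0,1,2.$$
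Hence $\widehat c_l-c_l=o_P(\sigma)$ by (H0)(iv). Next, (7) with $Z_j=K_jb_j^lH_j''(y)$ gives $\mathrm{var}\,g_l'(y)\le C\sigma^2$ on $S$. Formula (9), with $K_1b_1^l$ in place of $w_1$, gives $|\mathbb Eg_l'(y)|\le C$. Therefore $\int_{I_n}|g_l'(y_v)|(1+v^2)^{-1}dv=O_P(1)$, and the second term of (11) also contributes $o_P(1)$ to $\eta_n$. □

This completes the proof of Theorem 1.

### 4.2 *Counterexamples to the printed statement*

Each example satisfies (H0)-(H7) and three of (A1)-(A4), yet (4) fails. We take $\mathfrak F=\mathbb R$, $x=0$, $\beta_i=\delta_i=X_i$, $S=[-1,1]$, $K(u)=(1-u^2)_+^2$, and $H$ the standard normal distribution function. In all cases $\theta=0$.

In Examples 1-4, $a=11$, $\psi=\phi^2$, $\phi\asymp h_K$ and $h=h_K=n^{-\gamma}$ with $1/10\le\gamma<1/4$, so (H5) holds. In Examples 1-3 the data are independent, so $q_n=O(h^2\phi^2)$ and (A2) holds. In Examples 2-5, $Y_1$ is standard normal and independent of $X_1$. There $m$ is the $\mathcal N(0,1+h^2)$ density $p_h$, so $\theta_n=0$ and (A4) holds.

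*Example* 1 (*without (A4)*). Let $X_1$ be uniform on $[-1,1]$, let $Y_1$ given $X_1$ be $\mathcal N(X_1^2,1)$, and take $\gamma=1/10$. Then $w_1=K_1/\mu_0$ and
$$m'(0)=\phi^{-1}\mathbb E[w_1p_h'(-X_1^2)]\asymp n^{-1/5},\qquad\sigma=n^{-3/10}.$$
By (3) and Lemma 2, the left side of (4) tends to $+\infty$ in probability.

*Example* 2 (*without (A3)*). Let $X_1$ be uniform on $[0,1]$ and take $\gamma=1/7$. Then $w_1=k(X_1/h_K)$ for a fixed function $k$ with $\int_0^1k=1$ and $\int_0^1uk(u)du=0$. Hence
$$1=\Big(\int_0^1k(u)\big(1-\tfrac32u\big)du\Big)^2\le\tfrac14\int_0^1k^2 .$$
Since $M_2/M_1^2=10/7$, (3) shows that the limit law in (4) has variance at least $14/5$.

*Example* 3 (*without (A1)*). Let $X_1$ be uniform on $[-1,1]$ and take $\gamma=1/5$, so that $\sigma\to0$ and $h/\sigma\to0$. Put $\Gamma(u)=\sigma^{-2}(g-m)(\sigma u)$. By independence, $\mathbb E\Gamma(u)^2\le Ch^2/\sigma^2$ and $\mathbb E\Gamma'(u)^2\le C$. Therefore
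$$\sup_{u\in I_n}\frac{\Gamma(u)^2}{1+u^2}\le\Gamma(0)^2+2\int_{I_n}\frac{|\Gamma(v)\Gamma'(v)|}{1+v^2}dv=O_P(h/\sigma).$$
Our bound on the second term of (11) used only $\sigma\to0$ in place of (A1). So (5) holds with $J_n$ replaced by $0$, and the derivation of (6) gives $\widehat\theta/\sigma\to0$ in probability. The limit in (4) is degenerate.

*Example* 4 (*without (A2)*). Take $\gamma=1/7$. Let all $U_i,W_i$ be independent standard normal variables, and toss an independent fair coin at each time $i$. Put
$$(X_i,Y_i)=\begin{cases}(U_i,W_i)&\text{on heads},\\ \big(|W_{i-1}|\,\mathrm{sgn}\,U_{i-1},\ |U_{i-1}|\,\mathrm{sgn}\,W_{i-1}\big)&\text{on tails}.\end{cases}$$
The sequence is stationary and $1$-dependent, each pair is standard bivariate normal, and the $|X_i|$ are independent. The proof of Lemma 4 applies with $\mathrm{var}\sum Z_j\le3n\mathbb EZ_1^2$ in place of (7). This bound also gives $J_n=O_P(1)$, so (6) holds.

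Let $Z_j=w_jH_j''(0)$. The centered variables $Z_1,Z_2$ are independent given the coins, unless these show heads and then tails. With $k=K|H''|$ we obtain
$$\mathbb E[Z_1Z_2]=\frac{(\mathbb Ek(U_1/h))^2}{4\mu_0^2}\asymp h\phi .$$
Thus $\liminf\mathbb EJ_n^2>V_{HK}$. Splitting $J_n$ into even and odd indices gives two sums of independent terms, whence $\mathbb EJ_n^4\le C$. So $J_n^2$ is uniformly integrable, and $J_n$ cannot converge in law to $\mathcal N(0,V_{HK})$. By (6), (4) fails.

*Example* 5 (*without (A2), although joint conditional densities are bounded*). Let $L_j$, $j\in\mathbb Z$, be independent with $\mathbb P(L_j>s)=s^{-4}$ for $s\ge1$, and put $T_i=\max\{L_j:j\le i<j+L_j\}$. As $s\to\infty$,
$$\mathbb P(T_1>s)\sim\sum_{k\ge0}\max(s,k)^{-4}\sim\tfrac43s^{-3}.$$
Given the $L_j$, let the $X_i$ be independent, equal to each of $\pm1/T_i$ with probability $T_i^{-1/2}/2$, and equal to $1$ otherwise. Let the $Y_i$ be independent standard normal variables, independent of everything else.

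Then $\phi_x(r)\sim cr^{7/2}$ for some $c>0$. We may take $\psi=h_K^{1/2}\phi$, so (H3) holds with $\epsilon=1/7$. The event that $j+L_j>k$ for some $j\le0$ has probability $O(k^{-3})$. Outside it, the observations from time $k$ on agree with functions of variables of positive index. Hence (H4) holds with $a=3$.

The bandwidths $h_K=n^{-4/15}$ and $h=n^{-1/90}$ satisfy (H5) and (A1). However,
$$\mathbb P(K_i\ne0\text{ for some }i\le n)\le\mathbb P(T_1\ge1/h_K)+nh_K^4\to0 .$$
With probability tending to one, $\widehat f^x$ vanishes identically, and the definition allows $\widehat\theta=1$. So small values of $\epsilon$ cannot be admitted without some further restriction such as (A2).
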